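# The Price of Emulating Non-Convex Belief Rewards with Prediction Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ρ-POMDP rewards an agent for its beliefs. A convex reward can be replaced by state-dependent rewards attached to prediction actions. We determine what such a reduction costs without convexity, when it keeps the states and dynamics and uses stationary rewards. Consider bounded α-Hölder rewards, $n\ge7$ states, a discount $\gamma\ge1/2$, and a small accuracy $\epsilon$ on the normalized return. We construct problems on which every such reduction needs a reward range of order
$$\frac{\epsilon^{1-2/\alpha}}{1-\gamma}\,\ln\frac{n}{\epsilon(1-\gamma)},$$
even if it is designed for a single initial belief. A logarithmic scoring rule attains this order, using the complete model and exponentially many prediction actions. For $\alpha=1$, the lower bound holds for concave rewards, whereas convex rewards need only a constant range. Both bounds extend to every concave modulus of continuity, up to a constant factor in the accuracy.

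## 1 INTRODUCTION

A convex belief-dependent reward $\rho$ is an upper envelope of linear functions. Offering each of these functions as a *prediction action* turns a ρ-POMDP into an ordinary POMDP with the same dynamics, known as a POMDP-IR [2, 3, 4]. Objectives such as hiding information have no such envelope. Thomas, Hutin and Buffet [1] motivate their planner ρ-POMCP(β), whose convergence theorem is stated for any continuous $\rho$, by arguing that these objectives lie outside POMDP-IR. Their *GridNotX* problem is offered as an example.

Their argument applies to reductions that reproduce each immediate reward. For planning, however, a reduction only has to preserve good policies. In this paper, we ask how far the scope of their theorem can be covered by such reductions. We measure a reduction by the range of its rewards, which fixes the relative precision required of the POMDP solver.

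Our main result is a lower bound on this range, together with a construction that matches it. With $\mathcal L=\ln\frac{n}{\epsilon(1-\gamma)}$, and for $n\ge7$, $\gamma\ge1/2$ and small $\epsilon$, the worst cases over all action and observation sets are as follows.

| Bounded reward | Range needed |
|---|---|
| convex, 1-Lipschitz | $O(1)$, by the known tangent construction |
| concave, 1-Lipschitz | $\Theta\big(\mathcal L/(\epsilon(1-\gamma))\big)$ |
| α-Hölder, $0<\alpha\le1$ | $\Theta_\alpha\big(\epsilon^{1-2/\alpha}\mathcal L/(1-\gamma)\big)$ |
| discontinuous | possibly no reduction valid at all beliefs |

Thus POMDP-IR approximates every problem covered by the theorem of [1], but at a worst-case cost that no choice of rewards avoids.

Section 2 reviews earlier work and Sec. 3 defines the reductions. Sec. 4 proves the lower bound. Sec. 5 gives the matching construction and two variants, and Sec. 6 discusses the limits of these results.

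## 2 RELATED WORK

Araya-López et al. [2] introduced ρ-POMDPs and approximated convex rewards by tangents. Satsangi et al. [4] proved that piecewise linear convex rewards are equivalent to the POMDP-IR model of Spaan et al. [3]. The error of prediction rewards for convex $\rho$ is analyzed in [5]. General non-convex rewards have been handled by dedicated solvers, based on Lipschitz cones [6] or particle beliefs [1, 7].

The closest work is that of Molloy and Nair [8, 9]. They showed that maximizing the conditional entropy of the state trajectory can be rewritten with convex rewards, although it is an information-averse objective. The information inequality behind their result also underlies our upper bound. The present work differs in that it (i) covers arbitrary continuous rewards and (ii) proves a lower bound against all prediction rewards, however they are obtained. We know of no earlier lower bound of this kind.

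Several ingredients are classical. The upper bound combines the logarithmic score [10], used much as in Hanson's market scoring rule [11], with potential-based shaping [12], applied to beliefs in [13]. The alternating tree of Sec. 4.2 follows an idea that Cepedello Boiso [14] used to obstruct approximation by differences of convex functions. The construction of Sec. 4.3, which relies on Bayes updates, is new to our knowledge.

## 3 BACKGROUND

### 3.1 ρ-POMDPs

A ρ-POMDP has finite sets of states, actions and observations, a discount $\gamma\in[0,1)$, an initial belief $b_0$, and a bounded reward $\rho(b,a)$. Under action $a$, state $s$ leads to state $s'$ and observation $z$ with probability $P_{a,z}(s,s')$. We write $b^{a,z}$ for the Bayes update of $b$, and $[s]$ for the belief concentrated on $s$.

Policies may be randomized and history-dependent. The normalized return, optimal value and loss are
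$$J_\rho(\pi,b)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\rho(b_t,a_t),\qquad V_\rho(b)=\sup_\pi J_\rho(\pi,b),\qquad L_\rho(\pi,b)=V_\rho(b)-J_\rho(\pi,b).$$
Optimal action values $Q_\rho(b,a)$ are normalized in the same way.

We call $\rho$ *$(\eta,\delta)$-regular* if $|\rho(b,a)-\rho(b',a)|\le\eta$ whenever $\|b-b'\|_1\le\delta$. A continuous $\rho$ has this property for every $\eta>0$ and some $\delta>0$. Both of our bounds are expressed through
$$\Psi=\frac{\eta}{\delta^2(1-\gamma)}\,\ln\frac{n}{\delta(1-\gamma)} .$$

### 3.2 Emulators

Take a finite set $U$ of predictions and a reward $r(s,a,u)$. They define a POMDP whose actions are pairs $(a,u)$, where $u$ has no effect on the dynamics. Define $J_r$, $V_r$ and $L_r$ as above, and let $Q_r(b,a)$ be the best action value over $u$.

The functions $V_r$ and $Q_r(\cdot,a)$ are suprema of uniformly bounded linear functions, so they are convex and continuous. Any policy for this POMDP is also a policy for the ρ-POMDP, its predictions being ignored.

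**Definition.** The reward $r$ is an *$\epsilon$-emulator at $b$* if $L_\rho(\pi,b)\le L_r(\pi,b)+\epsilon$ for every $\pi$. Its *range* is $R=\max r-\min r$.

**Range and solver precision.** The definition fixes the scale of $r$, but the range has a scale-free meaning. Suppose we only know that $L_r\le\tau R$ implies $L_\rho\le\epsilon$, where $\tau R>0$. Rescale $r$ so that $\tau R=\epsilon$.

If $L_r(\pi)=x>\epsilon$, play $\pi$ with probability $\epsilon/x$ and an $r$-optimal policy otherwise. This mixture has $r$-loss $\epsilon$, so $L_\rho(\pi)\le x$. The rescaled reward is therefore an $\epsilon$-emulator of range $\epsilon/\tau$. A lower bound $R^*$ on the range thus forces the relative tolerance $\tau\le\epsilon/R^*$.

## 4 PROBLEMS THAT ARE HARD TO EMULATE

We use a small gadget, the *comb*, to force curvature on the emulator's value function. We then build problems in which this curvature accumulates logarithmically many times.

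**Conventions.** Fix $\gamma\ge1/2$, $\delta\le1/16$, and a multiple $N$ of 16 in $[1/\delta,2/\delta]$. Let $\xi=2^{-16}$. Each problem starts in a state *init*, and $r$ denotes any $\xi$-emulator at $[init]$, of range $R$.

Each problem has a finite set $X$ of reachable beliefs, on which we specify rewards in $[-1,1]$. Unspecified rewards are 0, and unspecified observations are a fixed blank symbol. For each action, beliefs of $X$ with different rewards will be at distance at least $\delta$. The formula
$$\rho(b,a)=\max\Big\{-1,\ \max_{x\in X}\big(\rho(x,a)-2\|b-x\|_1/\delta\big)\Big\}$$
then extends $\rho$ to all beliefs, with
$$|\rho(b,a)-\rho(b',a)|\le2\min\{1,\|b-b'\|_1/\delta\}.\tag{1}$$

### 4.1 Combs

Define the emulator's error at a belief $x$ by
$$e(x)=\sup_\pi\,[L_\rho(\pi,x)-L_r(\pi,x)].$$
Taking an $r$-optimal $\pi$ shows that $e(x)\ge0$.

In all our problems, every action at *init* draws a belief $x$ from a distribution $\mu$, draws the next state from $x$, and emits $x$ as the observation.

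**Lemma 1.** $\sum_x\mu(x)e(x)\le2\xi$.

*Proof.* Act optimally for $r$ at *init*, then follow an arbitrary policy $\pi_x$ after observing $x$. For this policy,
$$L_\rho-L_r=\gamma\sum_x\mu(x)\,[L_\rho(\pi_x,x)-L_r(\pi_x,x)]\le\xi .$$
Take the supremum over each $\pi_x$ and use $\gamma\ge1/2$. □

**Stopping decisions.** In a *stopping state*, the action *quit* leads to an absorbing state *end*, and every other action leaves the state unchanged. A belief $x$ on stopping states has *payoff* $t$ if $\rho(x,a)=t$ for all $a\ne quit$. Quitting and *end* have reward 0. Write $g=Q_r(\cdot,quit)$.

**Lemma 2.** If $x$ has payoff $t$, then $V_r(x)-g(x)\ge t-e(x)$. If $t<-e(x)$, then $V_r(x)=g(x)$.

*Proof.* The $r$-best policy that quits at once has $r$-loss $V_r(x)-g(x)$ and $\rho$-loss at least $t$. This gives the first claim.

If $V_r(x)>g(x)$, some pair $(a,u)$ with $a\ne quit$ is optimal at $x$. It leaves the belief unchanged, so repeating it forever is $r$-optimal. That policy has $\rho$-loss at least $-t$, hence $e(x)\ge-t$. □

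**The comb.** Let $x_0,x_1$ be beliefs on disjoint sets of stopping states, and put $x_t=(1-t)x_0+tx_1$. The *teeth* are the $N/4$ beliefs $x_{i/N}$ with $3N/8<i\le5N/8$. Tooth $i$ has payoff $(-1)^i$. Consecutive teeth are at distance $2/N\ge\delta$.

A tooth $x$ is *bad* if $e(x)>1/2$. For a function $f$ on beliefs, let
$$\Gamma(f)=\tfrac12\big(f(x_{1/4})+f(x_{3/4})\big)-f(x_{1/2}).$$

**Lemma 3.** If a fraction $\phi$ of the teeth are bad, then $\Gamma(g)$ and $\Gamma(V_r)$ are both at least $(1-4\phi)N^2/256$.

*Proof.* Let $\nabla_if=f(x_{(i-1)/N})-2f(x_{i/N})+f(x_{(i+1)/N})$, which is nonnegative for convex $f$. Summation by parts gives
$$\Gamma(f)=\sum_{N/4<i<3N/4}\tfrac12\min\{i-N/4,\ 3N/4-i\}\,\nabla_if .$$
Every tooth has weight at least $N/16$ in this sum.

Split the teeth into $N/16$ blocks of four consecutive teeth. At least $(1-4\phi)N/16$ blocks contain no bad tooth. In such a block, Lemma 2 shows that $V_r-g$ is zero at odd teeth and at least $1/2$ at even teeth.

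At the even inner tooth, therefore, $\nabla_ig\ge\nabla_iV_r+1\ge1$. At the odd inner tooth, $\nabla_iV_r\ge\nabla_ig+1\ge1$. Each such block contributes at least $N/16$ to both sums. □

### 4.2 The Tree problem

This problem has two actions, *quit* and *stay*. Its states are *init*, *end*, and the stopping states $\{0,1\}^k$. For a binary word $w$, let $b_w$ be uniform on the states with prefix $w$.

For each $w$ of length less than $k$, place a comb between $b_{w0}$ and $b_{w1}$. The distribution $\mu$ picks a length, a word of that length, and a tooth, each uniformly.

Teeth of different combs are at distance at least $3/4$. Indeed, incomparable words give disjoint supports. If $w'$ strictly extends $w$, bit $|w|+1$ is deterministic on the comb of $w'$, while its mean lies in $[3/8,5/8]$ at the teeth of $w$.

**Lemma 4.** In the Tree problem, $(1-\gamma)R\ge kN^2/512$.

*Proof.* Let $\phi_w$ be the fraction of bad teeth in the comb of $w$. By Lemma 1 and Markov's inequality, its $\mu$-average is at most $4\xi\le1/8$. Convexity and Lemma 3 give
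$$\tfrac12\big(g(b_{w0})+g(b_{w1})\big)-g(b_w)\ \ge\ (1-4\phi_w)N^2/256 .$$
Average over the words of each length and sum over lengths. The left side telescopes, giving
$$2^{-k}\sum_{|w|=k}g(b_w)-g(b_\emptyset)\ge kN^2/512 .$$
On these beliefs, $g(b)=(1-\gamma)\max_u\sum_sb(s)r(s,quit,u)+\gamma V_r([end])$. This varies by at most $(1-\gamma)R$. □

### 4.3 The Magnifier problem

A rare observation can map a short interval of beliefs onto a whole comb. We use this to copy the curvature of one comb to $K$ different scales, with only seven states.

**Dynamics.** The states are *init*, *end*, *hub*, $c_0$, $c_1$, and two stopping states $0$ and $1$. There is a comb between $[0]$ and $[1]$. The distribution $\mu$ gives mass $1/2$ to $[hub]$ and spreads the rest uniformly over the teeth.

Fix $K\ge1$, $y_0\in(0,1]$, and a distribution $\nu$ on $\{0,\dots,2K\}$. Let $y_i=y_03^{-i}$, and define the *probes*
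$$p_i=\frac{[c_0]+y_i[c_1]}{1+y_i}.$$
The actions are *quit* and the numbers $\theta\in\{y_1,y_3,\dots,y_{2K-1}\}$.

- At *hub*, every action has reward $1/2$. It draws $i\sim\nu$, reveals $i$, and draws the next state from $p_i$.
- At $c_0$ and $c_1$, *quit* returns to *hub*.
- Action $\theta$ sends $c_1$ to $1$. It sends $c_0$ to $0$ with probability $\theta$, and to *hub* otherwise. The agent observes whether it has returned to *hub*.

Call a move to $\{0,1\}$ a *capture*. At $p_i$, action $\theta$ causes a capture with probability
$$m=\frac{y_i+\theta}{1+y_i}\ge \frac{y_i}{2},$$
and the resulting belief is $x_t$ with $t=y_i/(y_i+\theta)$. Let $W=V_\rho(x_t)$. If $\theta=y_i$, this belief is the even tooth $x_{1/2}$, so $W=1$. Otherwise $t\notin(1/4,3/4)$, the payoff is 0, and $W=0$.

With $v=V_\rho([hub])$, and $m=0$ for *quit*, we have
$$Q_\rho(p_i,a)=(1-\gamma)\rho(p_i,a)+\gamma v+\gamma m(W-v).\tag{2}$$

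The *right* action at $p_i$ is $\theta=y_i$ for odd $i$, and *quit* for even $i$. All other actions are *wrong*. We enforce the right actions in two ways.

**Long-horizon version.** Every action at a probe has reward $1/2$. Let $\sigma_K=2/(3^{2K+1}-1)$, and take the least $K\ge1$ with $K\sigma_K\le(1-\gamma)/4$. Set $y_0=1$ and $\nu_i=\sigma_K/y_i$. Since $\sigma_1=1/13$ and $\sigma_{j+1}\ge\sigma_j/10$ for $j\ge1$,
$$\frac{1-\gamma}{40}\le K\sigma_K\le\frac{1-\gamma}{4}.\tag{3}$$

**Fine-resolution version.** At a probe, the right action has reward 1 and the others have reward 0. Set $y_0=(1-\gamma)/8$, take $\nu$ uniform, and let $K=\lfloor\log_9(y_0/\delta)\rfloor$. We use this version only if $K\ge1$. Distinct probes are then at distance at least $y_{2K}\ge\delta$, as required.

**Lemma 5.** Let $\pi$ be a deterministic stationary $r$-optimal policy on beliefs. In either version, $\pi$ plays a wrong action at no more than $K/4$ probes.

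*Proof.* Let $a_i$ be the action of $\pi$ at $p_i$, with capture probability $m_i$. Put
$$d_i=V_\rho(p_i)-Q_\rho(p_i,a_i),\qquad D=\sum_i\nu_id_i,\qquad\bar m=\sum_i\nu_im_i .$$
We first show that
$$\nu_id_i\ge\frac{1-\gamma}{320K}\ \text{ whenever $a_i$ is wrong},\qquad\text{and}\qquad\bar m\le(1-\gamma)+4D.\tag{4}$$

*Long-horizon version.* Always quitting shows that $v\ge1/2$. The last term of (2) can then be positive only for the right action at an odd probe, where $m\le2y_i$. Bellman's equation gives
$$v\le\tfrac12(1-\gamma^2)+\gamma^2v+K\sigma_K,$$
so $v\le3/4$ by (3).

By (2), a wrong action $\theta$ has $d_i\ge\gamma m_iv\ge m_i/4\ge y_i/8$. Wrongly quitting has $d_i\ge\gamma\frac{2y_i}{1+y_i}(1-v)\ge y_i/8$. Hence $\nu_id_i\ge\sigma_K/8$ for every wrong action. Right actions contribute at most $2K\sigma_K$ to $\bar m$, and wrong ones at most $4D$. Together with (3), this proves (4).

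*Fine-resolution version.* Every action has $m\le2y_0=(1-\gamma)/4$, and $W,v\in[0,1]$. By (2), a wrong action has $d_i\ge(1-\gamma)/2$. Since $\nu_i\ge1/(3K)$, (4) holds again.

*Conclusion.* Let $\ell=L_\rho(\pi,[hub])$. As $\pi$ is $r$-optimal, Lemma 1 gives $\ell\le e([hub])\le4\xi$. Expand the loss over two steps, and drop the nonnegative loss that follows a capture:
$$\ell\ge\gamma D+\gamma^2(1-\bar m)\ell .$$
Using (4),
$$D/2\le\ell\,(1-\gamma^2+\bar m)\le4\xi\,\big(3(1-\gamma)+4D\big).$$
So $D\le48\xi(1-\gamma)$. By (4), the number of probes with a wrong action is at most $320\cdot48\,\xi K<K/4$. □

**Lemma 6.** In either version, $(1-\gamma)R\ge KN^2/512$.

*Proof.* By Lemma 1, the fraction of bad teeth is at most $8\xi\le1/8$. Lemma 3 then gives $\Gamma(V_r)\ge N^2/512$.

For $y>0$, let $p(y)=([c_0]+y[c_1])/(1+y)$. Define $G(y)=(1+y)Q_r(p(y),quit)$ and $F_\theta(y)=(1+y)Q_r(p(y),\theta)$. Explicitly,
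$$G(y)=(1-\gamma)\max_u\big[r(c_0,quit,u)+y\,r(c_1,quit,u)\big]+\gamma(1+y)V_r([hub]),$$
$$F_\theta(y)=(1-\gamma)\max_u\big[r(c_0,\theta,u)+y\,r(c_1,\theta,u)\big]+\gamma(1-\theta)V_r([hub])+\gamma(y+\theta)V_r\big(x_{y/(y+\theta)}\big).$$

Let $\kappa_\theta(f)$ be the slope of the chord of $f$ on $[\theta,3\theta]$ minus its slope on $[\theta/3,\theta]$:
$$\kappa_\theta(f)=\frac{f(3\theta)+3f(\theta/3)-4f(\theta)}{2\theta}.$$
The function $G$ is convex, and its slopes lie in an interval of length $(1-\gamma)R$. The $K$ intervals $[\theta/3,3\theta]$ have disjoint interiors. Therefore
$$\sum_\theta\kappa_\theta(G)\le(1-\gamma)R,\tag{5}$$
and every term is nonnegative.

The first two terms of $F_\theta$ are convex in $y$. Substituting the last term into $\kappa_\theta$ gives exactly $4\gamma\,\Gamma(V_r)$, whatever the value of $\theta$. Hence $\kappa_\theta(F_\theta)\ge N^2/256$.

Each probe belongs to at most two of the triples $(p_{i-1},p_i,p_{i+1})$ with $i$ odd. By Lemma 5, $\pi$ is right on all three probes in at least $K/2$ triples. For such a triple, with $\theta=y_i$, optimality of $\pi$ gives
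$$G(3\theta)\ge F_\theta(3\theta),\qquad G(\theta/3)\ge F_\theta(\theta/3),\qquad G(\theta)\le F_\theta(\theta).$$
Thus $\kappa_\theta(G)\ge\kappa_\theta(F_\theta)\ge N^2/256$. Substituting into (5) completes the proof. □

### 4.4 The lower bound

**Theorem 1.** Let $n\ge7$, $\gamma\in[1/2,1)$, $0<\delta\le1/16$ and $\eta>0$. There is a ρ-POMDP with at most $n$ states, with $|\rho|\le\eta/2$ and
$$|\rho(b,a)-\rho(b',a)|\le\eta\min\{1,\|b-b'\|_1/\delta\},$$
such that every $2^{-17}\eta$-emulator at its initial belief has range at least $2^{-14}\Psi$.

*Proof.* By scaling, assume $\eta=2$. The accuracy is then $\xi$, and the regularity condition is (1).

Let $K_1=\lfloor\log_2(n-2)\rfloor\ge2$ be the depth of the Tree problem. Let $K_2$ and $K_3$ be the values of $K$ in the long-horizon and fine-resolution versions, with $K_3=0$ if the latter is unavailable. Then
$$\ln n\le2K_1,\qquad\ln\frac1{1-\gamma}\le4K_2,\qquad\ln\frac{1-\gamma}{\delta}\le3K_3+5 .$$
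The middle inequality follows from $3^{-(2K_2+1)}\le\sigma_{K_2}\le1-\gamma$.

Let $K^*=\max_jK_j$. Adding the first and third inequalities to twice the second gives $\ln\frac{n}{\delta(1-\gamma)}\le16K^*$. Choose the problem that attains $K^*$. By Lemma 4 or Lemma 6,
$$R\ge\frac{K^*}{512\,\delta^2(1-\gamma)}\ge2^{-14}\Psi.\qquad\square$$

## 5 A MATCHING EMULATOR

### 5.1 Construction

The agent announces a belief $q$ and is paid $\rho(q,a)$. A logarithmic score discourages false announcements. Alone, this score would also reward information gathering, so we subtract the discounted score of the updated announcement.

For a problem with $n$ states, set
$$\lambda=\frac{2\eta}{\delta^2},\qquad\Lambda=\frac{\lambda}{1-\gamma},\qquad M=\Big\lceil\frac{4\sqrt n}{\delta\sqrt{1-\gamma}}\Big\rceil .$$
Let $U$ consist of the beliefs $q(s)\propto k_s^2$ with $k_s\in\{1,\dots,M+1\}$. Define
$$r(s,a,q)=\rho(q,a)+\Lambda\Big[\ln q(s)-\gamma\sum_{z,s'}P_{a,z}(s,s')\ln q^{a,z}(s')\Big].\tag{6}$$
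The sum runs over transitions of positive probability. It is finite because $q$ has full support.

**Theorem 2.** Let $\rho$ be $(\eta,\delta)$-regular, with $\delta\le1/16$. Then (6) is a $3\eta$-emulator at every belief. Its range is at most $\sup\rho-\inf\rho+8\Psi$.

*Proof.* Write $H$ for entropy and $\mathrm{KL}$ for relative entropy. Splitting the segment from $b$ to $q$ into steps of length at most $\delta$ gives
$$|\rho(b,a)-\rho(q,a)|\le\eta\big(1+\|b-q\|_1^2/\delta^2\big)\le\eta+\lambda\,\mathrm{KL}(b\|q).\tag{7}$$
The second step is Pinsker's inequality, $\|b-q\|_1^2\le2\,\mathrm{KL}(b\|q)$.

Let $\mathbb E_z$ average over the observation produced by $(b,a)$, and set
$$\tilde\rho(b,a)=\rho(b,a)-\Lambda H(b)+\gamma\Lambda\,\mathbb E_zH(b^{a,z}).$$
The entropy terms telescope, so $J_{\tilde\rho}(\pi,b)=J_\rho(\pi,b)-\lambda H(b)$. In particular, $L_{\tilde\rho}=L_\rho$. Averaging (6) over $s\sim b$ gives
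$$r(b,a,q)-\tilde\rho(b,a)=\rho(q,a)-\rho(b,a)-\Lambda\big[\mathrm{KL}(b\|q)-\gamma\,\mathbb E_z\mathrm{KL}(b^{a,z}\|q^{a,z})\big].$$
Data processing for $s\mapsto(z,s')$ and the chain rule [15] give $0\le\mathbb E_z\mathrm{KL}(b^{a,z}\|q^{a,z})\le\mathrm{KL}(b\|q)$. With (7), we obtain
$$-\eta-2\Lambda\,\mathrm{KL}(b\|q)\ \le\ r(b,a,q)-\tilde\rho(b,a)\ \le\ \eta.\tag{8}$$

*Accuracy.* Given $b$, choose $k_s=\lfloor M\sqrt{b(s)}\rfloor+1$, and put $f_s=(k_s/M)^2\ge b(s)$. Using $\ln x\le x-1$, the corresponding $q\in U$ satisfies
$$\mathrm{KL}(b\|q)=\sum_sb(s)\ln\frac{b(s)}{f_s}+\ln\sum_sf_s\le\sum_s\frac{(f_s-b(s))^2}{f_s}\le4\sum_s\big(\sqrt{f_s}-\sqrt{b(s)}\big)^2\le\frac{4n}{M^2}\le\frac{\eta}{2\Lambda}.$$
So (8) gives $V_r\ge V_{\tilde\rho}-2\eta$, and $J_r\le J_{\tilde\rho}+\eta$ for every policy. Hence $L_\rho\le L_r+3\eta$.

*Range.* We have $q^{a,z}(s')\ge q(s)P_{a,z}(s,s')/P(z\mid q,a)$. Jensen's inequality yields
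$$\sum_{z,s'}P_{a,z}(s,s')\ln\frac{q(s)}{q^{a,z}(s')}\le\ln\sum_{z,s'}P(z\mid q,a)\le\ln n .$$
The bracket in (6) therefore lies in $[\ln q(s),\ln n]$, where $q(s)\ge1/(n(M+1)^2)$. Its range is at most $2\ln(n(M+1))$.

With $T=n/(\delta(1-\gamma))\ge16n$, we have $n(M+1)\le5nT\le T^2$. The score thus adds at most $4\Lambda\ln T=8\Psi$ to the range. □

### 5.2 Tightness

Let $\omega$ be a nondecreasing concave modulus of continuity, and take $\eta=\omega(\delta)>0$. Every reward with modulus $\omega$ is $(\eta,\delta)$-regular. Conversely, the reward in Theorem 1 has modulus $\omega$, because $\eta\min\{1,x/\delta\}\le\omega(x)$. The two theorems therefore match for every such modulus, up to universal constants in the accuracy and range, and up to the additive range of $\rho$ itself.

**Corollary 3.** Let $\alpha\in(0,1]$, $n\ge7$, $\gamma\in[1/2,1)$ and $0<\epsilon\le2^{-21}$. Consider the ρ-POMDPs with at most $n$ states, $|\rho|\le3$, and $|\rho(b,a)-\rho(b',a)|\le\|b-b'\|_1^\alpha$. The worst-case range needed by an $\epsilon$-emulator, whether at $b_0$ or at all beliefs, is
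$$\Theta_\alpha\Big(\frac{\epsilon^{1-2/\alpha}}{1-\gamma}\,\ln\frac{n}{\epsilon(1-\gamma)}\Big).$$
For $\alpha=1$, this remains true for concave rewards of the form $\rho(b,a)=C_a-\|b-x_a\|_1$.

*Proof.* Apply Theorem 2 with $\eta=\epsilon/3$, and Theorem 1 with $\eta=2^{17}\epsilon$, in both cases with $\delta=\eta^{1/\alpha}$.

For the last claim, start from the problem of Theorem 1. Replace each action $a$ by copies $(a,x)$, one for each $x\in X$, with reward $\rho(x,a)-\|b-x\|_1$. At a reachable $b$, this is at most $\rho(b,a)$, with equality for $x=b$. The optimal value is unchanged, and no policy's return increases. An emulator for the new problem is thus an emulator for the old one, with $x$ treated as part of the prediction. □

Like the reward of *GridNotX*, these rewards penalize an $\ell_1$ distance to a target distribution. In contrast, the tangents to a convex 1-Lipschitz reward at interior beliefs have range at most $\sup\rho-\inf\rho+4$.

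### 5.3 Variants

Theorem 2 reaches every accuracy when $\rho$ is continuous, and its reward depends on the dynamics. Neither condition can be dropped in general.

**Proposition 4.** Let $f$ be a bounded discontinuous function of the belief over a set of stopping states. For some constant $C$ and some $\epsilon>0$, the problem with payoff $f-C$ has no reward that is an $\epsilon$-emulator at every belief.

*Proof.* Choose $x_j\to x$ with $f(x_j)\to f'\ne f(x)$. Let $C=(f'+f(x))/2$ and $\epsilon=|f'-f(x)|/8$. For large $j$, the payoffs at $x_j$ and $x$ have opposite signs and absolute value at least $2\epsilon$. An emulator at every belief has $e\le\epsilon$. By Lemma 2, $V_r-g$ would be zero on the negative side and at least $\epsilon$ on the positive side. This contradicts its continuity. □

**Proposition 5.** Consider two actions and $\gamma>0$. Let *init* have reward 0, and let all other states be absorbing, with blank observations and reward $f(b)$. If one reward $r$ is an $\epsilon$-emulator at $[init]$ for every choice of transitions and observations out of *init*, then
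$$f\big(\tfrac{x+x'}2\big)\le\tfrac12\big(f(x)+f(x')\big)+\epsilon/\gamma\qquad\text{for all }x,x'.$$

*Proof.* Let $a$ maximize $\max_ur(init,a,u)$. Make $a$ lead to belief $x$ or $x'$ with equal probability, and make the other action lead to their midpoint. By convexity of $V_r$, action $a$ is $r$-optimal. Its $\rho$-loss is thus at most $\epsilon$, which gives the inequality. □

In particular, a continuous $f$ that can be emulated in this way at every accuracy is convex. The impossibility asserted in [1] therefore does hold for prediction rewards chosen independently of the dynamics.

## 6 DISCUSSION

Continuous non-convex ρ-POMDPs differ from POMDP-IR in cost rather than in what can be approximately expressed. For convex Lipschitz rewards, a relative solver tolerance of order $\epsilon$ suffices. For concave ones, the worst-case tolerance is of order $\epsilon^2(1-\gamma)/\mathcal L$. This gives a quantitative reason to evaluate $\rho$ directly, as the planners of [1] do. It is a bound on precision, and does not by itself bound the running time of any solver.

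Our emulator needs the complete model and up to $(M+1)^n$ predictions, so we do not propose it as a practical planner. We have not optimized the constants.

Two questions remain open. The Magnifier problem uses logarithmically many actions, and we do not know whether the factor $\ln\frac1{\delta(1-\gamma)}$ is needed with a **fixed number of actions**. Also, Theorem 1 does not cover **reductions that add states**. A reward that remembers the whole history can pay $\rho$ exactly, and the trade-off between this memory and the reward range is not determined here.

## REFERENCES

[1] V. Thomas, G. Hutin, O. Buffet. Monte Carlo information-oriented planning. ECAI 2020; revised version, arXiv:2103.11345.

[2] M. Araya-López, O. Buffet, V. Thomas, F. Charpillet. A POMDP extension with belief-dependent rewards. NIPS 2010.

[3] M. Spaan, T. Veiga, P. Lima. Decision-theoretic planning under uncertainty with information rewards for active cooperative perception. *JAAMAS*, 2015.

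[4] Y. Satsangi, S. Whiteson, F. Oliehoek, M. Spaan. Exploiting submodular value functions for scaling up active perception. *Autonomous Robots*, 2018; arXiv:2009.09696.

[5] Y. Satsangi, S. Lim, S. Whiteson, F. Oliehoek, M. White. Maximizing information gain in partially observable environments via prediction rewards. AAMAS 2020.

[6] M. Fehr, O. Buffet, V. Thomas, J. Dibangoye. ρ-POMDPs have Lipschitz-continuous ε-optimal value functions. NeurIPS 2018.

[7] R. Benchetrit, I. Lev-Yehudi, A. Zhitnikov, V. Indelman. Anytime incremental ρPOMDP planning in continuous spaces. arXiv:2502.02549.

[8] T. Molloy, G. Nair. Smoother entropy for active state trajectory estimation and obfuscation in POMDPs. arXiv:2108.10227.

[9] T. Molloy, G. Nair. Entropy-regularized partially observed Markov decision processes. arXiv:2112.12255.

[10] I. J. Good. Rational decisions. *Journal of the Royal Statistical Society B*, 1952.

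[11] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.

[12] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML 1999.

[13] A. Eck, L.-K. Soh, S. Devlin, D. Kudenko. Potential-based reward shaping for finite horizon online POMDP planning. *JAAMAS*, 2016.

[14] M. Cepedello Boiso. Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. *Israel Journal of Mathematics*, 1998.

[15] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
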